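\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[many]{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtcolorbox[auto counter]{alg}[2][]{breakable,enhanced,
  fonttitle=\bfseries,title=Algorithm \thetcbcounter: #2,#1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\C}{\mathbb C}
\newcommand{\As}{\mathbb A}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quasipolynomial-Time Tomography of Superpositions\\ of Non-Interacting Fermion States}
\author{Claude}
\date{Autonomous unpublished manuscript}

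\begin{document}
\maketitle

\begin{abstract}
We show that a superposition of polynomially many non-interacting fermion states,
each in its own unknown basis and with polynomially bounded coefficients, can be
learned in quasipolynomial time. If the state has $m$ modes and its coefficients
have $\ell_1$-norm at most $\sqrt\xi$, then
$\poly(m)\cdot 2^{O(\log^5(2\xi/\eps))}$ copies and time suffice to reach trace
distance $\eps$. The terms need not be orthogonal, generic, far apart, or of equal
particle number. The algorithm measures one copy at a time, outputs a superposition
of non-interacting states, and also works agnostically on arbitrary mixed inputs.
Its main subroutine takes a state that has fidelity $\tau$ with an unknown
non-interacting state, and locates the latter using correlations of order
$O(\log(1/\tau))$.
\end{abstract}

\section{Introduction}

A state of non-interacting fermions is determined by its kernel matrix (the one-body
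reduced density matrix). Aaronson and Grewal \cite{AG} made this fact quantitative,
and used it to learn such states in polynomial time. Among their open problems is
whether one can go on to superpositions, for example over different numbers of
fermions. They caution that the number of terms may have to be limited.

Superpositions are a standard way to describe \emph{interacting} fermions. They are
the wavefunctions of non-orthogonal configuration interaction and of
symmetry-projected mean-field theory, and they underlie the classical simulation of
fermionic circuits beyond the free case \cite{BG,DK,ROK}. Their usual measure of size
is the \emph{Gaussian extent} \cite{DK,CS},
\[
\xi(\Psi)=\min\Big\{\Big(\sum_a|\lambda_a|\Big)^2:\
\ket\Psi=\sum_a\lambda_a\ket{\phi_a},\ \text{each $\ket{\phi_a}$ a Gaussian state}\Big\}.
\]
The Gaussian states are the Slater determinants studied in \cite{AG}, with any number
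of particles, together with the paired (BCS) states. A superposition of $k$ of them
has extent at most $k$ if they are orthogonal, and at most $k/\lambda$ if their Gram
matrix has least eigenvalue $\lambda$. Given its decomposition, a state of polynomial
extent can be simulated classically in polynomial time. We show that, given only
copies, a decomposition can be found in quasipolynomial time.

\begin{theorem}[Main result]\label{thm:main}
Let $\ket\Psi$ be a state on $m$ modes with Gaussian extent at most $\xi$, and let
$L=\log(2\xi/\eps)$. There is a quantum algorithm that uses
$\poly(m,\log(1/\delta))\cdot2^{O(L^5)}$ copies and time, measures one copy at a time,
and outputs a classical description of a superposition of $2^{O(L^5)}$ Gaussian
states. With probability at least $1-\delta$, the output is within trace distance
$\eps$ of $\ket\Psi$.
\end{theorem}

The time is polynomial for $\xi/\eps$ up to $2^{O(\log^{1/5}m)}$. For
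$\xi/\eps=\poly(m)$, a simpler variant takes time $m^{O(\log^2m)}$
(Remark~\ref{rem:simple}). Theorem~\ref{thm:agnostic} drops the promise on the input,
and Section~\ref{sec:mixed} treats mixtures.

As an example, take a Gaussian circuit with $t$ extra gates $e^{if(N_S)}$, where $N_S$
counts the fermions in an arbitrary set $S$ of modes and $f$ is an arbitrary real
function. The discrete Fourier transform writes each such gate as a combination of
phaseshifter layers with $\ell_1$-norm at most $\sqrt{m+1}$. The output therefore has
extent at most $(m+1)^t$, and is learnable in quasipolynomial time for polylogarithmic
$t$, even though every extra gate may couple all the modes.

\subsection{Main Ideas}

The kernel matrix no longer suffices. It does not see the relative phase in
$\ket{0\cdots0}+e^{i\theta}\ket{1\cdots1}$, and for a sum of many random determinants
it is close to a multiple of the identity. Instead we find the terms of our hypothesis
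one at a time. A boosting argument reduces Theorem~\ref{thm:main} to the following.

\begin{theorem}[Informal version of Theorem~\ref{thm:search}]
Given copies of any state $\rho$ that has fidelity at least $\tau$ with some Gaussian
state, one can find a Gaussian state with fidelity $2^{-O(\log^5(1/\tau))}$ in time
$\poly(m)\cdot2^{O(\log^5(1/\tau))}$.
\end{theorem}

Let $\Gamma$ be the covariance matrix of the hidden Gaussian state. Suppose we have a
guess $\Lambda$ at Euclidean distance at most $\sqrt R$ from it; at the start,
$R=4m$. We regard our guess as the vacuum, and postselect $\rho$ on having at most $R$
particles. The hidden state survives this. We then consider the normal-ordered $j$th
moments of the quadratic observables, which form a tensor $T_j$. Two facts about these
tensors drive the algorithm.

First, \emph{the hidden state shows up in $T_j$, whatever the rest of $\rho$ may be.}
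If the unit vector $x$ has inner product $\Omega(\sqrt R)$ with $\Gamma-\Lambda$, then
$|T_j(x,\ldots,x)|\geq\Omega(R)^{j/2}$ for some $j=O(\log(1/\tau))$. A single
normal-ordered moment can be cancelled by the rest of $\rho$. The generating function
of all of them cannot, because it is the expectation of a positive operator.

Second, \emph{$T_j$ has little room for anything else.} Its Frobenius norm is at most
$O(jR)^{j/2}$, for every state with at most $R$ particles and every $m$. Counting
particles would give a bound of order $R^j$, which is useless here. The square root is
saved by the fermionic signs, which turn the relevant two-copy observable into a
rescaled unitary.

Together these say that a single rank-one tensor accounts for a $j^{-O(j)}$ fraction of
$T_j$. Contracting $T_j$ with random vectors then gives, with quasipolynomially small
probability, a vector correlated with $\Gamma-\Lambda$. Repeating this gives a list of
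guesses, one of which is twenty times closer than before. We cut the list down to
$O(1/\tau)$ entries, so that it does not grow over the $O(\log m)$ scales. When $R$ is
polylogarithmic in $1/\tau$, few enough particles remain that we can guess their
orbitals.

\subsection{Related Work}

Tomography of a single Gaussian state has been refined considerably since \cite{AG};
see \cite{BMEL}, and \cite{CFG} for the optimal copy complexity. Mele and Herasymenko
\cite{MH} learn states prepared with $t$ local non-Gaussian gates in time
$\poly(m,2^t)$. They use the fact that a Gaussian unitary empties all but $O(t)$ modes
of such a state, which fails already for a sum of two determinants. Heo, Shin, and Oh
\cite{HSO} learn Gaussian evolutions of certain products of small non-Gaussian blocks,
a class incomparable to ours.

The closest work to our search theorem is by Paul, Zhao, and Dai \cite{PZD}. They find
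the Slater determinant closest to an $n$-fermion state, to additive error $\eps$, in
time $m^{\poly(n,1/\eps)}$. Bakshi et al.\ \cite{BBK} solve the analogous problem for
product states of $m$ qubits in time $m^{\poly(1/\eps)}$. These algorithms return a
nearly optimal state, which ours does not, but they take exponential time at the
inverse-polynomial fidelities that arise from polynomially many terms.

Agnostic tomography was introduced in \cite{GIKL}. For stabilizer states, Chen, Gong,
Ye, and Zhang \cite{CGYZ} achieved a quasipolynomial dependence on the fidelity. The
idea of boosting such a learner into tomography of low-extent states is due to
Arunachalam and Dutt \cite{AD} and Arunachalam, Dutt, Gheorghiu, and de Oliveira
\cite{ADGO}. Our outer loop is a variant of theirs; the new part is the search theorem.

We also borrow from classical learning theory. Moments of logarithmic order, with lists
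that are alternately refined and pruned, were used for list-decodable mean estimation
by Diakonikolas, Kane, and Stewart \cite{DKS}. Random Gaussian contractions are a
standard tool in tensor decomposition \cite{BKS,MSS}. Our Frobenius bound is a relative
of the Hilbert--Schmidt estimates of Christiansen \cite{Chr} and Visconti \cite{Vis} for
reduced density matrices. We need pairing terms and explicit growth in $j$, so we prove
it directly, using the two-copy operators $\gamma_\mu\otimes\gamma_\mu$ that appear in
Bravyi's characterization of Gaussian states \cite{Bra}.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm of a state vector and the spectral norm of
a matrix, $\norm\cdot_F$ for the Frobenius norm of a matrix or tensor, and
$\norm\cdot_1$ for the trace norm. Let $\As$ be the space of real antisymmetric
$2m\times2m$ matrices, with inner product $\ip uv=-\frac12\tr(uv)$ and norm $|u|$. Thus
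$\norm u\leq|u|$ and $\norm u_F^2=2|u|^2$.

We identify $u\in\As$ with the $2$-form $\sum_{\mu<\nu}u_{\mu\nu}e_\mu\wedge e_\nu$, and
take the monomials $e_S$, $S\subseteq[2m]$, to be orthonormal. In the exterior algebra,
$\exp(u)=\sum_j u^{\wedge j}/j!=\sum_S\operatorname{Pf}(u_S)e_S$. The Pfaffian analogue
of the Cauchy--Binet formula says that
\begin{equation}\label{eq:pf}
\ip{\exp(u)}{\exp(a)}=\det(I-ua)^{1/2}\qquad\text{when }\norm u\norm a<1.
\end{equation}
Taking the second-order terms and polarizing gives, for all $x,a,b\in\As$,
\begin{equation}\label{eq:second}
\ip{x\wedge x}{a\wedge b}=2\ip xa\ip xb-\tr(xaxb).
\end{equation}

\subsection{Non-Interacting Fermions}

The $m$ modes are stored in $m$ qubits by the Jordan--Wigner transformation. Let $c_k$
be the annihilation operators and $n_k=c_k^\dagger c_k$. The Majorana operators
$\gamma_{2k-1}=c_k+c_k^\dagger$ and $\gamma_{2k}=i(c_k-c_k^\dagger)$ anticommute, square
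to $I$, and satisfy $i\gamma_{2k-1}\gamma_{2k}=1-2n_k$. For
$S=\{s_1<\cdots<s_{2j}\}$, put $\gamma_S=i^j\gamma_{s_1}\cdots\gamma_{s_{2j}}$. For
$u\in\As$ and a Hermitian operator $\sigma$, put
\[
A_u=\sum_{\mu<\nu}u_{\mu\nu}\,i\gamma_\mu\gamma_\nu,\qquad
M(\sigma)=\sum_{|S|\text{ even}}\tr(\sigma\gamma_S)\,e_S.
\]
The $q$-particle sector is the antisymmetric subspace of $(\C^m)^{\otimes q}$. If $y$ is
a one- or two-particle vector, $c^\dagger(y)$ is the operator that creates it and $c(y)$
is the adjoint. We use the following standard facts \cite{Bra,BG,BM,DK}.

\begin{enumerate}[label=(G\arabic*)]
\item Every orthogonal transformation of the $\gamma_\mu$ is implemented by a
\emph{Gaussian unitary} with $O(m^2)$ gates. The \emph{Gaussian states} are the images
of the vacuum $\ket0$. Up to phase they are indexed by their covariance matrices
$\Gamma\in\G=\{\Gamma\in\As:\Gamma^2=-I\}$, and
$M(\ket\Gamma\!\bra\Gamma)=\exp(\Gamma)$. Their inner products, with phases, can be
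computed in polynomial time.

\item For $W\in\As$, there are rotated Majorana operators $\gamma'_\mu$ and reals $w_k$
with $\sum_kw_k^2=|W|^2$ such that, for $z_k=i\gamma'_{2k-1}\gamma'_{2k}$,
\[
A_W=\sum_kw_kz_k,\qquad
G_W:=\sum_S\operatorname{Pf}(W_S)\gamma_S=\prod_k(1+w_kz_k).
\]
Replacing each $w_k$ by its sign gives a point of $\G$ nearest to $W$.

\item For $\Lambda\in\G$, let $N_\Lambda=(m-A_\Lambda)/2$. \emph{In the frame of
$\Lambda$}, meaning after a Gaussian unitary that takes $\ket\Lambda$ to the vacuum,
this is the number of particles. Given $\Gamma\in\G$, the modes of that frame can be
chosen so that $\ket\Gamma$ is a product of empty modes, $\ell$ filled modes, and pairs
$\cos\theta_k\ket{00}+\sin\theta_k\ket{11}$. Moreover,
\begin{equation}\label{eq:D}
D:=\ell+2\sum_k\sin^2\theta_k=\bra\Gamma N_\Lambda\ket\Gamma=|\Gamma-\Lambda|^2/4.
\end{equation}

\item For unit one-particle vectors $y_i$ and a two-particle vector $Z$, the vector
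$c^\dagger(y_1)\cdots c^\dagger(y_r)e^{c^\dagger(Z)}\ket0$ has norm at most
$e^{\norm Z^2/2}$. It is zero or a multiple of an efficiently computable Gaussian state.
\end{enumerate}

\subsection{Problem Setup}\label{sec:setup}

We are given copies of an arbitrary density operator $\rho$. Fix a threshold
$\tau\in(0,1/2]$, and set
\[
\alpha=1/80,\qquad d=\lceil320\ln(16/\tau)\rceil.
\]
Call $\Gamma\in\G$ \emph{heavy} if $\bra\Gamma\rho\ket\Gamma\geq\tau$.

Given a center $\Lambda\in\G$ and a number $R\geq 1$, let $\Pi=\Pi_{\Lambda,R}$ be the
projector onto $N_\Lambda\leq R$, and let $\sigma=\Pi\rho\Pi$, unnormalized. The
measurement $\{\Pi,I-\Pi\}$ has a polynomial-size circuit. Let $M_j$ be the
degree-$2j$ part of $\exp(-\Lambda)\wedge M(\sigma)$, and define
\[
T_j(u_1,\ldots,u_j)=\ip{u_1\wedge\cdots\wedge u_j}{M_j},\qquad
F(u)=\sum_{j\geq0}\frac{T_j(u^{\otimes j})}{j!}.
\]
Each $T_j$ is a real symmetric tensor on $\As$. In the frame of $\Lambda$ we have
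$\exp(-\Lambda)=\bigwedge_k(1-e_{2k-1}\wedge e_{2k})$. So the coefficient of $e_S$ in
$M_j$ is $\tr(\sigma\,{:}\gamma_S{:})$, where ${:}\gamma_S{:}$ is obtained from
$\gamma_S$ by replacing each complete pair $i\gamma_{2k-1}\gamma_{2k}$ by $-2n_k$. This
is normal ordering, which moves creation operators to the left as though all operators
anticommuted. In particular, $T_j(x^{\otimes j})=\tr(\sigma\,{:}A_x^j{:})$.

Still in this frame, let $\sigma_q$ be the $q$-particle block of $\sigma$. The one- and
two-body reduced density matrices are
\[
\Phi_1=\sum_qq\,\tr_{2,\ldots,q}\sigma_q,\qquad
\Phi_2=\sum_q\binom q2\tr_{3,\ldots,q}\sigma_q.
\]
Both have trace at most $R^2$. For $\theta\in(0,1)$, we can estimate them to spectral
error $\theta/3$ in time $\poly(m/\theta)$, and let $E_1,E_2$ be spanned by the
eigenvectors with estimated eigenvalue at least $2\theta/3$. These
\emph{$\theta$-significant subspaces} satisfy
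\begin{equation}\label{eq:sig}
\dim E_i\leq3R^2/\theta,\qquad
\bra y\Phi_i\ket y\leq\theta\norm y^2\quad\text{for }y\perp E_i.
\end{equation}

Time counts arithmetic operations and two-qubit gates. By taking medians and repeating
random trials, we make each step fail with probability at most $\delta$ divided by the
number of steps. We then assume that no step fails, and suppress the resulting
$\poly(\log(1/\delta))$ factor.

\section{Learning Algorithm}

The algorithm has three layers. The innermost one improves a single guess.

\begin{alg}[label=alg:refine]{Refining a center}
\textbf{Input:} copies of $\rho$, a threshold $\tau$, a center $\Lambda\in\G$, and
$R\geq16d^2$.

\textbf{Output:} a list of new centers.
\begin{enumerate}[leftmargin=*,label=\arabic*:]
\item Find the subspace $V\subseteq\As$ of Lemma~\ref{lem:subspace}, which has dimension
$2^{O(d^2)}$.
\item For $1\leq j\leq22d$, estimate the restriction of $R^{-j/2}T_j$ to $V$ by a
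symmetric tensor $\hat T_j$, to Frobenius error $\frac12(\alpha/2)^j$
(Lemma~\ref{lem:estimate}).
\item Repeat $2^{O(d^3)}$ times:
\begin{enumerate}[label=(\alph*)]
\item Set $U=V$.
\item For $O(d)$ rounds: draw $j\in[22d]$ uniformly, and draw independent standard
Gaussian vectors $g_1,\ldots,g_{j-1}\in U$. Let $z\in U$ represent the linear form
$\hat T_j(g_1,\ldots,g_{j-1},\cdot)$ on $U$. Replace $U$ by $U\cap z^\perp$.
\item Draw $Y$ uniformly from the ball of radius $2\sqrt R$ in $V\cap U^\perp$. Add to
the list a point of $\G$ nearest to $\Lambda+Y$.
\end{enumerate}
\end{enumerate}
\end{alg}

The next layer runs through the scales. Its parameters $\theta_*=2^{-O(d^3)}$ and
$\eta=2^{-O(d^5)}$ are fixed in Lemma~\ref{lem:last}.

\begin{alg}[label=alg:search]{Finding a correlated Gaussian state}
\textbf{Input:} copies of $\rho$ and a threshold $\tau$.

\textbf{Output:} a Gaussian state, or $\perp$.
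\begin{enumerate}[leftmargin=*,label=\arabic*:]
\item Let $\mathcal L$ contain only the covariance matrix of the vacuum. Set $R=4m$.
\item While $R\geq16d^2$:
\begin{enumerate}[label=(\alph*)]
\item Run Algorithm~\ref{alg:refine} on each $\Lambda\in\mathcal L$ and pool the lists.
Set $R'=R/400$.
\item For each $\Lambda'$ in the pool, estimate $\tr(\rho\Pi_{\Lambda',R'})$ to within
$\tau/16$. Discard $\Lambda'$ if the estimate is below $3\tau/16$.
\item Let $\mathcal L$ be a maximal set of survivors with pairwise distances at least
$8\sqrt{R'}$. Replace $R$ by $R/4$.
\end{enumerate}
\item Set $R=16d^2$. For each $\Lambda\in\mathcal L$, find $\theta_*$-significant
subspaces $E_1,E_2$, and repeat $O(1/\eta)$ times, in the frame of $\Lambda$:
\begin{enumerate}[label=(\alph*)]
\item Draw integers $r,j\geq0$ uniformly subject to $r+2j\leq R$. Draw uniform unit
vectors $y_1,\ldots,y_r\in E_1$ and $y_{r+1},\ldots,y_{r+j}\in E_2$, and uniform phases
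$\omega_1,\ldots,\omega_j$.
\item Normalize the vector
\[
\ket{y_\omega}=c^\dagger(y_1)\cdots c^\dagger(y_r)
\exp\Big(\sum_{l=1}^j\omega_l\,c^\dagger(y_{r+l})\Big)\ket0,
\]
and estimate its fidelity with $\rho$ to within $\eta$. Return it if the estimate is at
least $2\eta$. (Skip the trial if this vector or a needed subspace is zero.)
\end{enumerate}
\item Return $\perp$.
\end{enumerate}
\end{alg}

The outer layer suppresses the states found so far and searches what is left. It uses a
resolvent in place of the projector onto their orthogonal complement, because those
states can be very nearly linearly dependent.

\begin{alg}[label=alg:main]{Tomography of superpositions}
\textbf{Input:} copies of $\rho$ and a threshold $\tau$.

\textbf{Output:} an operator $\hat\rho$ and a state $\ket{\hat\Psi}$.
\begin{enumerate}[leftmargin=*,label=\arabic*:]
\item Maintain a list $\phi_1,\ldots,\phi_t$ of Gaussian states, initially empty. Write
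$Q=(I+\sum_a\ket{\phi_a}\!\bra{\phi_a})^{-1}$ and $B=I-Q$.
\item Estimate $\tr(Q\rho Q)$ to within $\tau/4$. If the estimate exceeds $3\tau/4$,
run Algorithm~\ref{alg:search} on $Q\rho Q/\tr(Q\rho Q)$. If a state is returned, append
it to the list and repeat this step.
\item Estimate every $\bra{\phi_a}\rho\ket{\phi_b}$, and from these form a Hermitian
$\hat\rho$, supported on the span of the list, with $\norm{\hat\rho-B\rho B}_1\leq\tau$.
\item Let $\ket v$ be a top eigenvector of $\hat\rho$. Return $\hat\rho$ and
$\ket{\hat\Psi}\propto B\ket v$. (Take the vacuum if $\hat\rho$ has no positive
eigenvalue.)
\end{enumerate}
\end{alg}

\section{Error Analysis}

We first prove the two facts about $T_j$ from the introduction, and then show how to
measure the part of $T_j$ that matters. After that we analyze the three algorithms in
turn.

\subsection{Correlations of Logarithmic Order Suffice}

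Postselection keeps any heavy state that is near the center.

\begin{lemma}\label{lem:tail}
If $R\geq d$, $\Gamma$ is heavy, and $|\Gamma-\Lambda|^2\leq R$, then
$\tr\sigma\geq\bra\Gamma\sigma\ket\Gamma\geq\tau/4$.
\end{lemma}
\begin{proof}
By (G3),
$\bra\Gamma2^{N_\Lambda}\ket\Gamma=2^\ell\prod_k(1+3\sin^2\theta_k)\leq e^{3D/2}\leq e^{3R/8}$.
Markov's inequality gives $\norm{(I-\Pi)\ket\Gamma}^2\leq e^{-0.3R}\leq\tau/4$. Hence
$\norm{\sqrt\rho\,\Pi\ket\Gamma}\geq\sqrt\tau-\sqrt\tau/2$.
\end{proof}

The next lemma holds for every $\rho$.

\begin{lemma}\label{lem:HS}
For all $j\geq1$ and $u\in\As$,
\[
\norm{T_j}_F^2\leq(22jR)^j\qquad\text{and}\qquad
|T_j(u^{\otimes j})|\leq(4\sqrt R\,|u|)^j.
\]
\end{lemma}
\begin{proof}
Work in the frame of $\Lambda$. Averaging $\sigma$ with its conjugate by the parity
operator changes no $M_j$, so assume that odd monomials have expectation zero. On the
ordinary tensor product of two copies, define, for $s>0$,
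\[
J_k=\gamma_{2k-1}\otimes\gamma_{2k-1}+\gamma_{2k}\otimes\gamma_{2k},\qquad
K_k=I+isJ_k+4s^2\,n_k\otimes n_k.
\]
The $K_k$ commute. Their product expands into one term for each $S\subseteq[2m]$. For
even $|S|$ the term is $s^{|S|}\,{:}\gamma_S{:}\otimes{:}\gamma_S{:}$, and for odd $|S|$
it has expectation zero. Therefore
\[
\sum_js^{2j}|M_j|^2=\tr\Big((\sigma\otimes\sigma)\prod_kK_k\Big).
\]
Let $\nu_k=n_k\otimes I+I\otimes n_k$. Each $J_k$ is Hermitian and commutes with every
$\nu_l$. Also $J_k^2=2-2(1-2n_k)\otimes(1-2n_k)$, which is $4$ where $\nu_k=1$ and $0$
elsewhere. So where $\nu_k=0,1,2$, the operator $K_k$ equals $I$, $I+isJ_k$, and
$(1+4s^2)I$ respectively. In each case it is $(1+4s^2)^{\nu_k/2}$ times a unitary.
Since $\sum_k\nu_k\leq2R$ on the support of $\sigma\otimes\sigma$,
\[
\sum_js^{2j}|M_j|^2\leq(1+4s^2)^R.
\]
Taking $s^2=j/(4R)$ gives $|M_j|^2\leq(4eR/j)^j$.

Each coefficient of $M_j$ occurs, up to sign, in $(2j)!/2^j\leq(2j^2)^j$ entries of
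$T_j$, and the other entries vanish. This proves the first bound, as $8e<22$. For the
second, the normal form in (G2) gives $|u^{\wedge j}|^2\leq j!\,|u|^{2j}$. Now apply
Cauchy--Schwarz, using $j!\leq j^j$ and $4e<16$.
\end{proof}

Next we identify the generating function with a positive observable.

\begin{lemma}\label{lem:positive}
For $u\in\As$ with $|u|\leq1/4$, let
\[
W=(I+u\Lambda)^{-1}u\in\As,\qquad\kappa=\det(I+u\Lambda)^{1/2},\qquad
\mathcal E(u)=\kappa G_W.
\]
\begin{enumerate}[label=(\alph*)]
\item $\mathcal E(u)$ is positive definite, and $F(u)=\tr(\sigma\mathcal E(u))$.
\item $\mathcal E(u)\succeq\frac12e^{\ip u{\Gamma-\Lambda}}\ket\Gamma\!\bra\Gamma$ for
every $\Gamma\in\G$.
\item If $|u|\leq1/16$, then $\mathcal E(u)^2\preceq2\mathcal E(u')$ for some $u'$ with
$|u'|\leq3|u|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|W|\leq1/3$, so positivity follows from (G2). The identity in (a) is linear in
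$\sigma$ and involves only its even part. Every $\gamma_S$ is diagonal in some basis of
Gaussian states, so it is enough to check the identity when $\sigma$ is replaced by
$\ket\Gamma\!\bra\Gamma$. By (G1) and \eqref{eq:pf}, it then reads
$\det(I-u(\Gamma-\Lambda))^{1/2}=\kappa\det(I-W\Gamma)^{1/2}$, which holds by the
definition of $W$.

For (b), recall that $|\ln\det(I+C)-\tr C|\leq\norm C_F^2$ when $\norm C\leq1/2$. Since
$W=u-u\Lambda W$, we have, for every $\Theta\in\G$,
\begin{equation}\label{eq:small}
|\ln\kappa+\ip u\Lambda|\leq\tfrac1{16},\qquad
|\ip{W-u}\Theta|\leq|u||W|\leq\tfrac1{12}.
\end{equation}
Now $G_W^{-1}=G_{-W}/\prod_k(1-w_k^2)$, so
\begin{align*}
\ln\bra\Gamma\mathcal E(u)^{-1}\ket\Gamma
&=-\ln\kappa-\sum_k\ln(1-w_k^2)+\tfrac12\ln\det(I+W\Gamma)\\
&\leq\ip u\Lambda+\tfrac1{16}+\tfrac18-\ip W\Gamma+\tfrac19
\ \leq\ -\ip u{\Gamma-\Lambda}+\ln2.
\end{align*}
By Cauchy--Schwarz, any positive definite $\mathcal E$ dominates
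$\ket\Gamma\!\bra\Gamma/\bra\Gamma\mathcal E^{-1}\ket\Gamma$. This proves (b).

For (c), let $u'=2W(I-2\Lambda W)^{-1}$. Then $|u'|\leq3|u|$, and the matrix associated
with $u'$ is $2W$. Let $\kappa'$ be the associated scalar. By \eqref{eq:small},
$\ln\kappa$ is within $0.15$ of $-\ip W\Lambda$, and $\ln\kappa'$ is within $0.15$ of
$-2\ip W\Lambda$. So $\kappa^2\leq e^{0.45}\kappa'$. Finally,
$(1+y)^2\leq(1+2y)e^{2y^2}$ for $|y|\leq1/4$, which gives
$G_W^2\preceq e^{2|W|^2}G_{2W}\preceq e^{0.01}G_{2W}$.
\end{proof}

\begin{theorem}\label{thm:moment}
Let $R\geq16d^2$, and let $\Gamma$ be heavy with $|\Gamma-\Lambda|^2\leq R$. If
$x\in\As$ is a unit vector with $\ip x{\Gamma-\Lambda}\geq\alpha\sqrt R$, then
\[
|T_j(x^{\otimes j})|\geq(\alpha\sqrt R/2)^j\qquad\text{for some }1\leq j\leq22d.
\]
\end{theorem}
\begin{proof}
Let $u=dx/\sqrt R$, so that $|u|\leq1/4$. Lemmas~\ref{lem:tail} and~\ref{lem:positive}
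give $F(u)\geq(\tau/8)e^{\alpha d}$. If the conclusion failed, then by
Lemma~\ref{lem:HS},
\[
F(u)\leq\sum_{j\leq22d}\frac{(\alpha d/2)^j}{j!}+\sum_{j>22d}\frac{(4d)^j}{j!}
\leq e^{\alpha d/2}+1\leq2e^{\alpha d/2}.
\]
This would force $e^{\alpha d/2}\leq16/\tau$, contrary to the choice of $d$.
\end{proof}

\subsection{Measuring the Correlations}

The tensors $T_j$ have $m^{\Theta(j)}$ entries. To keep the exponent of $m$ constant, we
first confine $\Gamma-\Lambda$ to a small subspace.

\begin{lemma}\label{lem:subspace}
Let $R\geq16d^2$. In time $\poly(m)2^{O(d^2)}$ one can find a subspace $V\subseteq\As$
of dimension $2^{O(d^2)}$ such that, for every heavy $\Gamma$ with
$|\Gamma-\Lambda|^2\leq R$, the distance from $\Gamma-\Lambda$ to $V$ is at most
$\alpha\sqrt R$.
\end{lemma}
\begin{proof}
Write $X=\Gamma-\Lambda$. We need $\ip xX\leq\alpha\sqrt R$ for every unit $x\perp V$.
For such an $x$, put $\tilde A=A_x-\ip x\Lambda$.

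\smallskip\noindent\emph{Case 1: $R\geq256/(\alpha^2\tau)$.}
Let $\theta=\alpha^2\tau/16$. Estimate the matrix $T_2$ entry by entry, to spectral
error $\theta R/3$. Let $V$ be spanned by the eigenvectors with estimated eigenvalue at
least $2\theta R/3$. Since $\norm{T_2}_F\leq44R$, we have $\dim V=O(1/\theta^2)$. Also
$T_2(x,x)\leq\theta R$ for unit $x\perp V$.

Let $\mu_0,\mu_1,\mu_2$ be the parts of $M(\sigma)$ of degrees $0,2,4$. Then
$\mu_0\leq1$, $\norm{\mu_1}\leq1$, and
$M_2=\mu_2-\Lambda\wedge\mu_1+\mu_0\Lambda\wedge\Lambda/2$. By (G2),
$\tr(\sigma A_x^2)=\mu_0+\ip{x\wedge x}{\mu_2}$. So \eqref{eq:second} gives
\[
\tr(\sigma\tilde A^2)-T_2(x,x)
=\mu_0-\tr(x\Lambda x\mu_1)+\tfrac12\mu_0\tr(x\Lambda x\Lambda)\leq4.
\]
In the same way, the variance of $A_x$ in $\ket\Gamma$ is
$1-\frac12\tr(x\Gamma x\Gamma)\leq2$. Thus $\tilde A\ket\Gamma$ is within $\sqrt2$ of
$\ip xX\ket\Gamma$. By Lemma~\ref{lem:tail},
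\[
|\ip xX|\sqrt\tau/2\leq\norm{\sqrt\sigma\tilde A\ket\Gamma}+\sqrt2
\leq\tr(\sigma\tilde A^2)^{1/2}+\sqrt2\leq\sqrt{\theta R}+4.
\]
This gives $|\ip xX|\leq\alpha\sqrt R$.

\smallskip\noindent\emph{Case 2: $R<256/(\alpha^2\tau)$.}
In the frame of $\Lambda$, write $\tilde A=c^\dagger(p)+H+c(p)$. Here $p$ is a
two-particle vector and $H=\sum_{a,b}h_{ab}c_a^\dagger c_b$ with $h$ Hermitian. The map
$x\mapsto(p,h)$ is a real-linear bijection, and
$|x|^2=\frac12\norm p^2+\frac14\norm h_F^2$.

Take $\theta$-significant subspaces $E_1,E_2$, for a $\theta$ chosen below. Let $V$
consist of the pairs $(p,h)$ with $p\in E_2$ and $h$ supported on $E_1$. If $x\perp V$,
then $p\perp E_2$ and $h=Ph+(I-P)hP$, where $P$ projects onto $E_1^\perp$.

The operator ${:}A_x^j{:}$ is a sum of $3^j$ terms
$c^\dagger(p)^a\,{:}H^b{:}\,c(p)^{a'}$ with $a+b+a'=j$. Here ${:}H^b{:}$ is the sum of
$h^{\otimes b}$ over all ordered $b$-tuples of distinct particles. On states with at
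most $R$ particles, $c(p)$ has norm at most $R$ and ${:}H^b{:}$ has norm at most
$(2R)^b$. By \eqref{eq:sig},
\[
\norm{c(p)\sqrt\sigma}_F^2=\bra p\Phi_2\ket p\leq2\theta,\qquad
\sum_{q\geq1}\norm{(hP\otimes I)\sqrt{\sigma_q}}_F^2\leq\tr(\Phi_1Ph^2P)\leq4\theta.
\]
If $a+a'\geq1$, apply Cauchy--Schwarz with the first bound. If $a=a'=0$, split the first
factor of $h^{\otimes j}$ as $Ph+(I-P)hP$, and apply Cauchy--Schwarz to each part with
the second bound. Either way, the term has expectation at most $2(2R)^j\sqrt\theta$ in
absolute value. So $|T_j(x^{\otimes j})|\leq2(6R)^j\sqrt\theta$.

As $R=2^{O(d)}$, we can choose $\theta=2^{-O(d^2)}$ to make this less than
$(\alpha/2)^j$ for all $j\leq22d$. Theorem~\ref{thm:moment} then gives
$\ip xX<\alpha\sqrt R$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Step 2 of Algorithm~\ref{alg:refine} takes $\poly(m)2^{O(d^4)}$ copies and time.
\end{lemma}
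\begin{proof}
Let $|u|\leq1/(16\sqrt R)$. Measure $\{\Pi,I-\Pi\}$ on a copy of $\rho$. On the outcome
$\Pi$, measure the commuting observables $z_k$ of (G2) for $W$, and report the
corresponding eigenvalue of $\mathcal E(u)$. Otherwise report $0$. The report has mean
$F(u)$. By Lemmas~\ref{lem:positive}(c) and~\ref{lem:HS}, its second moment is at most
$2F(u')\leq2e^{4\sqrt R|u'|}\leq5$.

Let $u_1,\ldots,u_j$ be elements of an orthonormal basis of $V$, possibly repeated, and
let $0<\zeta\leq1/(16j)$. Consider the finite difference
\[
\zeta^{-j}\sum_{S\subseteq[j]}(-1)^{j-|S|}
F\Big(\frac\zeta{\sqrt R}\sum_{l\in S}u_l\Big).
\]
The terms of $F$ of degree below $j$ cancel, and the term of degree $j$ contributes
$R^{-j/2}T_j(u_1,\ldots,u_j)$. By Lemma~\ref{lem:HS}, the higher terms contribute at
most $2^j(4j)^{j+1}\zeta$. There are $2^{O(d^3)}$ entries. So it suffices to take
$\zeta=2^{-O(d^3)}$ and to estimate each value of $F$ to within
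$\zeta^{j+1}=2^{-O(d^4)}$. Symmetrizing the result does not increase the error.
\end{proof}

\subsection{Locating a Heavy State}

\begin{lemma}\label{lem:contract}
Let $T\neq0$ be a real symmetric tensor of order $j$, and let $x$ be a unit vector with
$T(x^{\otimes j})^2\geq\beta^j\norm T_F^2$, where $0<\beta\leq1$. Let
$z=T(g_1,\ldots,g_{j-1},\cdot)$ for independent standard Gaussian vectors $g_i$. Then
$\ip zx^2>\beta|z|^2/32$ with probability at least $e^{-O(j/\beta)}$.
\end{lemma}
\begin{proof}
Put $b=16/\beta$. For $0\leq s\leq j-1$, let $S_s$ be $T$ contracted with
$g_1,\ldots,g_s$, and let $f_s=S_s(x^{\otimes(j-s)})^2/\norm{S_s}_F^2$. Call $s$
\emph{good} if $S_s\neq0$ and $\norm{S_s(x,\cdot)}_F^2\geq\norm{S_s}_F^2/b$.

Suppose that $s<j-1$, that $f_s>0$, and that $s$ is not good. Write
$g_{s+1}=ax+g^\perp$ with $g^\perp\perp x$. With probability at least $3/4$ we have
$\norm{S_s(g^\perp,\cdot)}_F\leq2\norm{S_s}_F$. Given $g^\perp$, with probability
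$e^{-O(b)}$ we have $\sqrt b\leq|a|\leq2\sqrt b$, with the sign of $a$ such that the two
contributions to $S_{s+1}(x,\ldots,x)$ do not have opposite signs. In that event,
\[
|S_{s+1}(x,\ldots,x)|\geq\sqrt b\,|S_s(x,\ldots,x)|,\qquad
\norm{S_{s+1}}_F\leq4\norm{S_s}_F,
\]
and so $f_{s+1}\geq f_s/\beta$. If this happens $j-1$ times, then $f_{j-1}\geq\beta$,
and $j-1$ is good. Thus some $s$ is good with probability at least $e^{-O(jb)}$.

Condition on $g_1,\ldots,g_s$ for the first good $s$, and let
$v=\norm{S_s(x,\cdot)}_F^2>0$. Over the remaining vectors, $\E\ip zx^2=v$ and
$\E|z|^2\leq bv$. Also $\E\ip zx^4\leq3^jv^2$, by applying the Gaussian fourth-moment
formula and Minkowski's inequality to one vector at a time. Let $p$ be the probability
that $\ip zx^2>|z|^2/(2b)$. By Cauchy--Schwarz,
\[
v/2\leq\E\big[\ip zx^2-|z|^2/(2b)\big]\leq(3^jv^2p)^{1/2}.
\]
Hence $p\geq3^{-j}/4$.
\end{proof}

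\begin{lemma}\label{lem:refine}
If $\Gamma$ is heavy and $|\Gamma-\Lambda|^2\leq R$, then the output of
Algorithm~\ref{alg:refine} contains a point within $\sqrt R/20$ of $\Gamma$.
\end{lemma}
\begin{proof}
Let $X=\Gamma-\Lambda$, and let $X_U$ be its projection onto $U$. Suppose that
$|X_U|>\alpha\sqrt R$ at the start of a round, and put $x=X_U/|X_U|$. By
Theorem~\ref{thm:moment} and the accuracy in step 2, some $j\leq22d$ has
$|\hat T_j(x^{\otimes j})|\geq(\alpha/4)^j$. By Lemma~\ref{lem:HS},
$\norm{\hat T_j}_F^2\leq(88j)^j$, and restricting to $U$ can only lower the norm. So
Lemma~\ref{lem:contract} applies on $U$ with $\beta=\Omega(1/d)$. With probability
$2^{-O(d^2)}$, the round therefore multiplies $|X_U|^2$ by at most $1-\Omega(1/d)$.

No round increases $|X_U|$, which starts at most $\sqrt R$. After $O(d)$ rounds we thus
have $|X_U|\leq\alpha\sqrt R$ with probability $2^{-O(d^3)}$. The space $V\cap U^\perp$
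has dimension $O(d)$, so with probability $2^{-O(d)}$ the vector $Y$ is within
$\alpha\sqrt R$ of the projection of $X$ onto it. Lemma~\ref{lem:subspace} controls the
third component, in $V^\perp$. Hence $|X-Y|\leq\sqrt3\,\alpha\sqrt R$.

Since $\Gamma\in\G$, rounding $\Lambda+Y$ to $\G$ at most doubles its distance from
$\Gamma$, and $2\sqrt3\,\alpha<1/20$. So each trial succeeds with probability
$2^{-O(d^3)}$, and step 3 performs enough trials.
\end{proof}

The next lemma keeps the lists short.

\begin{lemma}\label{lem:pack}
Let $R\geq d$. If $\Lambda_1,\ldots,\Lambda_p\in\G$ have pairwise distances at least
$8\sqrt R$, and $\tr(\rho\Pi_{\Lambda_i,R})\geq\tau/8$ for all $i$, then $p\leq16/\tau$.
\end{lemma}
\begin{proof}
Take two of the centers, $\Lambda$ and $\Gamma$, and let
$C=2^{-N_\Lambda/2}2^{-N_\Gamma/2}$. This operator factors over the blocks of (G3). Its
squared norm is $1$ on an empty mode, $1/2$ on a filled mode, and $1/4$ on the odd
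sector of a pair. On the even sector of a pair, its singular values $s_1\geq s_2$
satisfy $s_1\leq1$, $s_1s_2=1/4$, and
$s_1^2+s_2^2=\frac{17}{16}-\frac9{16}\sin^2\theta_k$. So
$s_1^2\leq1-\frac9{16}\sin^2\theta_k$.

It follows from \eqref{eq:D} that $\norm C^2\leq e^{-D/4}\leq e^{-4R}$. Therefore
$\norm{\Pi_{\Lambda,R}\Pi_{\Gamma,R}}\leq2^R\norm C\leq e^{-R}$. The sum of the $p$
projectors has the same norm as the block matrix of their pairwise products, which is at
most $1+pe^{-R}$. Thus $p\tau/8\leq1+p\tau/16$.
\end{proof}

It remains to get from a nearby center to a state with noticeable fidelity.

\begin{lemma}\label{lem:last}
There are $\theta_*=2^{-O(d^3)}$ and $\eta=2^{-O(d^5)}$ with the following property. If
$\Gamma$ is heavy and $|\Gamma-\Lambda|^2\leq R=16d^2$, then a trial in step 3 of
Algorithm~\ref{alg:search} produces a state of fidelity at least $3\eta$ with
probability at least $3\eta$.
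\end{lemma}
\begin{proof}
Work in the frame of $\Lambda$. For one-particle vectors $x_1,\ldots,x_r$ and
two-particle vectors $x_{r+1},\ldots,x_{r+j}$, with $q=r+2j$,
\begin{equation}\label{eq:wedge}
c^\dagger(x_1)\cdots c^\dagger(x_{r+j})\ket0
=\sqrt{q!/2^j}\;\mathsf A(x_1\otimes\cdots\otimes x_{r+j}),
\end{equation}
where $\mathsf A$ is the antisymmetrizing projector. The prefactor lies between $1$ and
$\sqrt{q!}$.

In (G3), at most $R$ pairs have $\sin^2\theta_k>1/2$. Expand each of these into its two
terms. The other pairs together form $e^{c^\dagger(Z)}\ket0$ times a scalar of modulus
at most $1$, where $\norm Z^2=\sum\tan^2\theta_k\leq R$. Expanding the exponential
writes $\Pi\ket\Gamma$ as a combination of at most $2^R(R+1)$ vectors of the form
\eqref{eq:wedge}, with unit $x_i$, $q\leq R$, and coefficients at most $e^{\sqrt R}$. By
Lemma~\ref{lem:tail}, one of them satisfies
\[
\norm{\sqrt{\sigma_q}\,(x_1\otimes\cdots\otimes x_{r+j})}\geq
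\beta:=\frac{\sqrt\tau}{2^{R+1}(R+1)e^{\sqrt R}\sqrt{R!}}=2^{-O(R\log R)}.
\]

Set $\theta_*=(\beta/2R)^2$, and project the $x_i$ onto $E_1$ or $E_2$ one at a time.
The one- and two-particle marginals of $\sigma_q$ are dominated by $\Phi_1$ and
$\Phi_2$. So by \eqref{eq:sig}, each projection changes the left side by at most
$\sqrt{\theta_*}$, and it remains at least $\beta/2$.

Suppose the trial draws this $r$ and $j$, which has probability at least $(R+1)^{-2}$.
Let $y=y_1\otimes\cdots\otimes y_{r+j}$ and $n=3R^2/\theta_*$. Then $\E\ket y\!\bra y$
is maximally mixed on a space of dimension at most $n^R$, and this space contains the
projected tensor product. So $\E\bra y\sigma_q\ket y\geq n^{-R}\beta^2/4$. Averaging
over the phases,
\[
\E_\omega\big[\,\overline{\omega_1\cdots\omega_j}\,\ket{y_\omega}\big]
=c^\dagger(y_1)\cdots c^\dagger(y_{r+j})\ket0.
\]
By convexity and \eqref{eq:wedge},
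$\E_\omega\bra{y_\omega}\rho\ket{y_\omega}\geq\bra y\sigma_q\ket y$. Finally, (G4) gives
$\norm{y_\omega}^2\leq e^{R^2}$.

The expected fidelity of a trial is therefore at least
$(R+1)^{-2}e^{-R^2}n^{-R}\beta^2/4=2^{-O(R^2\log R)}$. Define $6\eta$ to be this number.
The lemma follows because fidelities are at most $1$.
\end{proof}

\begin{theorem}\label{thm:search}
Algorithm~\ref{alg:search} uses $\poly(m)2^{O(d^5)}$ copies and time. Any state it
returns has fidelity at least $\eta=2^{-O(d^5)}$ with $\rho$. If some Gaussian state has
fidelity at least $\tau$ with $\rho$, it does not return $\perp$.
\end{theorem}
\begin{proof}
Step 2 has $O(\log m)$ iterations, and in each of them $R'\geq d^2/25\geq d$. Every
survivor has weight at least $\tau/8$, so Lemma~\ref{lem:pack} gives
$|\mathcal L|\leq16/\tau$ throughout. The cost now follows from
Lemmas~\ref{lem:subspace} and~\ref{lem:estimate} and the values of $\theta_*$ and
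$\eta$. The test in step 3 guarantees the fidelity of any returned state.

Fix a heavy $\Gamma$. We claim that $\mathcal L$ always contains a point within
$\sqrt R$ of it. This holds at the start, since every point of $\G$ has norm $\sqrt m$.
In an iteration, Lemma~\ref{lem:refine} supplies a point within $\sqrt{R'}$ of $\Gamma$,
and this point survives by Lemma~\ref{lem:tail}. By maximality, the new list has a point
within $9\sqrt{R'}\leq\sqrt{R/4}$ of $\Gamma$, proving the claim. So
Lemma~\ref{lem:last} applies to some center in step 3, and one of its trials passes the
test.
\end{proof}

\subsection{Completing the Analysis}

\begin{lemma}\label{lem:boost}
Algorithm~\ref{alg:main} collects at most $4/(\eta\tau)$ states and uses
$\poly(m)2^{O(d^5)}$ copies and time. At its end, every unit vector $\ket\psi$ satisfies
\begin{equation}\label{eq:residual}
\norm{\sqrt\rho\,Q\ket\psi}\leq\sqrt{\tau\,\xi(\psi)}.
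\end{equation}
\end{lemma}
\begin{proof}
We always have $0\preceq Q\preceq I$. When a state $\phi$ is appended,
$\tr(Q\rho Q)\geq\tau/2$. By the Sherman--Morrison formula, $\tr(\rho Q)$ then drops by
\[
\frac{\bra\phi Q\rho Q\ket\phi}{1+\bra\phi Q\ket\phi}\geq\frac{\eta\tau}4.
\]
This bounds the length $t$ of the list. When step 2 ends, either $\tr(Q\rho Q)\leq\tau$
or the search has returned $\perp$. In both cases $\bra\phi Q\rho Q\ket\phi\leq\tau$ for
every Gaussian $\phi$, by Theorem~\ref{thm:search} in the second case. The triangle
inequality gives \eqref{eq:residual}.

For the cost, let $\mathsf G$ be the Gram matrix of the list, and let
$b=(I+\mathsf G)^{-1}$. Then
$B=\sum_{a,a'}b_{aa'}\ket{\phi_a}\!\bra{\phi_{a'}}$, with $|b_{aa'}|\leq1$. Each
$\ket{\phi_a}\!\bra{\phi_{a'}}$ is the average of two unitaries with polynomial-size
circuits, because $\ket0\!\bra0$ is. So $Q$ is a linear combination of such unitaries
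with total weight $w\leq1+t^2$. The standard circuit for a linear combination of
unitaries \cite{CW} applies $Q/w$ upon a heralded outcome, which has probability
$\tr(Q\rho Q)/w^2$. This lets us estimate $\tr(Q\rho Q)$, and prepare each copy needed
by the search, at cost $\poly(m,t,1/\tau)$. In step 3, Hadamard tests estimate each
$\bra{\phi_a}\rho\ket{\phi_{a'}}$ to within $\tau/t^4$, which suffices. Step 4 is linear
algebra with $t\times t$ matrices.
\end{proof}

We can now prove a version of the main result that assumes nothing about the input.

\begin{theorem}\label{thm:agnostic}
Let $\rho$ be any state on $m$ modes, $\xi\geq1$, and $0<\eps<1$. Run with
$\tau=\eps^2/(16\xi)$, Algorithm~\ref{alg:main} uses
$\poly(m)2^{O(\log^5(2\xi/\eps))}$ copies and time, and its output satisfies
\[
\bra{\hat\Psi}\rho\ket{\hat\Psi}\geq\max_{\xi(\psi)\leq\xi}\bra\psi\rho\ket\psi-\eps.
\]
\end{theorem}
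\begin{proof}
Let $\psi$ attain the maximum, which we may assume exceeds $\eps$. By
\eqref{eq:residual},
$\norm{\sqrt\rho B\ket\psi}\geq\norm{\sqrt\rho\ket\psi}-\eps/4$. So
$\bra\psi B\rho B\ket\psi\geq\bra\psi\rho\ket\psi-\eps/2$, and in particular $\hat\rho$
has a positive eigenvalue. Using $\norm B\leq1$ and then
$\norm{\hat\rho-B\rho B}\leq\tau$,
\[
\bra{\hat\Psi}\rho\ket{\hat\Psi}\geq\bra vB\rho B\ket v
\geq\bra\psi B\rho B\ket\psi-2\tau\geq\bra\psi\rho\ket\psi-\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:agnostic} to $\rho=\ket\Psi\!\bra\Psi$ with error $\eps^2$. The
maximum is $1$, so the output has fidelity at least $1-\eps^2$ with $\ket\Psi$, and
hence trace distance at most $\eps$. Lemma~\ref{lem:boost} bounds its number of terms.
Every measurement above acts on a single copy together with ancillas.
\end{proof}

\begin{remark}\label{rem:simple}
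One can skip Lemma~\ref{lem:subspace} and take $V=\As$. Then Lemma~\ref{lem:estimate}
costs $(md)^{O(d^2)}$. One can also replace step 3 of Algorithm~\ref{alg:search} by a
test of every occupation-basis state with at most $R$ particles in the frame of
$\Lambda$. By Lemma~\ref{lem:tail}, one of these has fidelity at least
$\tau/(4(m+1)^R)$. The total cost becomes $m^{O(d^2)}2^{O(d^3)}$, which is
$m^{O(\log^2m)}$ when $\xi/\eps=\poly(m)$.
\end{remark}

\section{Connections to Mixed State and Shadow Tomography}\label{sec:mixed}

The operator $\hat\rho$ gives two further results. The first is a form of shadow
tomography: one classical description predicts the fidelity of $\rho$ with all Gaussian
states at once. The second is full tomography of mixtures.

\begin{theorem}
For every input $\rho$, the output of Algorithm~\ref{alg:main} has the following
properties.
\begin{enumerate}[label=(\alph*)]
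\item For all states $\psi,\psi'$ of extent at most $\xi$, we have
$|\bra\psi(\rho-\hat\rho)\ket{\psi'}|\leq2\sqrt{\xi\tau}+\tau$.
\item If $\rho$ is a mixture of $k$ pure states, each of extent at most $\xi$, then
$\norm{\rho-\hat\rho}_1\leq2(k\xi\tau)^{1/4}+\tau$. Such mixtures are therefore
learnable to trace distance $\eps$ in time $\poly(m)2^{O(\log^5(2k\xi/\eps))}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\rho-B\rho B=Q\rho+B\rho Q$, so (a) follows from \eqref{eq:residual} and
Cauchy--Schwarz. For (b), write $\rho=\sum_ip_i\ket{\psi_i}\!\bra{\psi_i}$. By
\eqref{eq:residual},
$p_i\bra{\psi_i}Q\ket{\psi_i}^2\leq\bra{\psi_i}Q\rho Q\ket{\psi_i}\leq\xi\tau$. Hence
\[
\norm{Q\sqrt\rho}_F^2\leq\tr(\rho Q)
\leq\Big(\sum_ip_i\bra{\psi_i}Q\ket{\psi_i}^2\Big)^{1/2}\leq\sqrt{k\xi\tau}.
\]
The same identity gives $\norm{\rho-B\rho B}_1\leq2\norm{Q\sqrt\rho}_F$.
\end{proof}

With $\xi=1$, Theorem~\ref{thm:agnostic} matches the fidelity of the best Slater
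determinant, to inverse-polynomial error, in quasipolynomial time. Paul, Zhao, and Dai
\cite{PZD} show that it is $\mathsf{NP}$-hard to do this with a single determinant. Our
algorithm avoids that hardness by answering with a superposition.

\section{Open Problems}

\begin{enumerate}
\item \textbf{Polynomial time.} Can states of extent $\xi$ be learned in time
$\poly(m,\xi,1/\eps)$? We have not optimized the exponent $5$, and we know of no
superpolynomial lower bound.

\item \textbf{Unbounded coefficients.} Our cost depends on the extent, so it does not
cover sums of $k$ terms whose huge coefficients nearly cancel. Is every superposition of
$k$ Gaussian states $\eps$-close to a state of extent quasipolynomial in $k/\eps$? If
so, Theorem~\ref{thm:agnostic} would learn all of them with no change. The rank bounds
of \cite{WWLL} may be a starting point.

\item \textbf{Beamsplitters alone.} The algorithm of \cite{AG} needs only beamsplitters
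and particle detectors. Ours also uses the projectors $\Pi_{\Lambda,R}$ and controlled
Gaussian unitaries. Can Theorem~\ref{thm:search} be achieved with Gaussian measurements
only?
\end{enumerate}

\end{document}
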